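# Combining Arbitrarily Many Network Mechanisms from One Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of a network give link probabilities, and the rule that combines them must usually be learned from one graph. The available fast rates for predicting links between new nodes require fewer models than nodes. We show that, for models fixed in advance, their number need not be restricted. It is enough to control the *node dimension* $r$, the dimension of their forecasts as seen from a single node.

Let a graph on $n$ nodes come from any graphon bounded by a known $\rho$, and let $m=\rho n(n-1)/2\ge1$. A least-squares rule comes within a constant multiple of
$$\rho^2\{r/n+\min(d/m,\ r/\sqrt m)\}$$
of the Brier risk of the best linear combination, where $d\le\infty$ is the dimension of the span. No condition on leverage, collinearity or specification is needed. Capped at $\rho^2$, this is the minimax order for the worst library with given $d$ and $r$.

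For nonlinear families, such as the noisy-OR, with pseudo-dimension at most $r\le\sqrt m$ at each node, we find the worst-case minimax order including its logarithms. Finally, a bounded family can be learned uniformly as $m\to\infty$ if and only if its fat-shattering dimension at a node is bounded over nodes at every scale.

## 1 Introduction

One graph can be used to combine far more network mechanisms than it has nodes or edges. Consider a collaboration network that is the union of departments, projects and conferences, with one model for each. The models are very numerous, but each person takes part in only a few of them.

Existing theory charges for all of them. Papamichalis and Ruane (2025) show that the variance of a linear synthesis learned from one graph has a dyad term of order $n^{-2}$ and a node term of order $n^{-1}$. Their risk bound also contains $d\exp\{-\lfloor n/2\rfloor/(7L)\}$ with a leverage constant $L\ge d$, so it is vacuous once the dimension $d$ of the library reaches $n$. They prove minimaxity only for independent dyads.

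Theorem 1 gives the worst-case minimax rate from one graph, at every sparsity and for every number of models fixed in advance. The node term is governed by the node dimension $r$, which for unions of communities is at most one plus the number of memberships of a node. The dyad term stops growing with $d$ at $d\asymp r\sqrt m$, where $m$ bounds the expected number of edges. Thus any number of mechanisms can be combined when $r$ is small compared with $\sqrt m$. The rule that achieves this adds the two new nodes to the graph as isolated nodes, runs least squares, and clips.

The second result, Theorem 2, drops linearity. For families with pseudo-dimension at most $r\le\sqrt m$ at each node, the worst-case minimax regret is of exact order
$$\rho^2\Big\{\frac rn\log\frac{en}r+\frac r{\sqrt m}\sqrt{\log\frac{e\sqrt m}r}\Big\}.$$
The upper bound covers the noisy-OR, the hull, the cone and logistic stacking, whether or not they are correctly specified. It rests on a sharp packing bound for functions of pairs. The third result, Theorem 3, determines which bounded families can be learned from one graph at all.

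The closest work is Papamichalis and Ruane (2025), whose design and risk we adopt. Optimal aggregation rates for independent observations are due to Tsybakov (2003). Li and Le (2024) combine fitted network models on dyads among the observed nodes, where no node term arises, and their least-squares bound is linear in the number of models. Papamichalis and Ruane (2026) estimate the coefficients of fitted mechanisms. The fast rates for pairwise learning of Clémençon, Lugosi and Vayatis (2008) and Papa, Bellet and Clémençon (2016) depend on the dimension of the whole class.

Measuring a class of pair functions with one argument held fixed is an idea from learning theory. Livni and Mansour (2019) use it for uniform convergence at rate $\sqrt{r/n}$. Coregliano and Malliaris (2024, 2025) use it to characterize learnability and finiteness of packing numbers for finite label sets. Graham, Niu and Powell (2021) find a related halving of dimension in dyadic kernel regression. The contributions here are the fast rates under misspecification, their dependence on sparsity, the matching lower bounds and the exact packing order.

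Several tools are borrowed. Giving the query a zero label comes from Vovk (2001) and Azoury and Warmuth (2001). Distribution-free leave-one-out bounds for independent data are in Forster and Warmuth (2002) and Mourtada, Vaškevičius and Zhivotovskiy (2021). Our nonlinear rule applies the two-step aggregate of Audibert (2007) to an empirical net, in the spirit of Rakhlin, Sridharan and Tsybakov (2017). Its analysis uses the offset processes of Liang, Rakhlin and Sridharan (2015).

Section 2 defines the problem and the rules, Section 3 states the results, Section 4 gives examples and Section 5 lists limitations. All proofs are in the supplement.

## 2 Graphon-level synthesis from one graph

**The graph and the agents.** Let $n\ge2$ and $N=n(n-1)/2$. For a symmetric measurable $w^\star$,
$$U_1,\dots,U_n\overset{\rm iid}\sim{\rm Unif}[0,1],\qquad A_{ij}\mid U\sim{\rm Bernoulli}\{w^\star(U_i,U_j)\}\ \text{ independently for } i<j. \tag{1}$$
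Node $i$ has an attribute $X_i=\chi(U_i)$ in a standard Borel space $\mathcal X$. The measurable map $\chi$ is arbitrary and unknown. Hence the attributes may have any distribution, and links may depend on traits that the attributes omit.

An *agent* is a symmetric measurable real function on $\mathcal X^2$. A *library* is a finite or countable set of agents, which may include the constant. Its linear span is $\mathcal H$, of dimension $d\le\infty$. We identify a function $f$ on $\mathcal X^2$ with $f(\chi(u),\chi(v))$. Taking $\chi$ to be the identity gives known agent graphons.

**Assumption 1 (Bounded truth, fixed agents).** The agents do not depend on the data, and $0\le w^\star\le\rho$ for a known $\rho\in(0,1]$ with $m:=\rho N\ge1$.

**Risk and regret.** A rule uses $(X,A)$ to produce a function $\hat w$ on $\mathcal X^2$. With $\|\cdot\|$ the norm of $L_2([0,1]^2)$, its regret against a family $\mathcal F$ is
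$${\rm Reg}(\hat w,\mathcal F)=\mathbb E\|\hat w-w^\star\|^2-\inf_{f\in\mathcal F}\|f-w^\star\|^2 .$$
This is the excess Brier score on a pair of new nodes. The minimax regret is
$$\mathcal R(\mathcal F)=\inf_{\hat w}\ \sup_{\chi,\ 0\le w^\star\le\rho}{\rm Reg}(\hat w,\mathcal F).$$
Predicting zero gives $\mathcal R\le\rho^2$, so $\rho^2$ is the natural unit.

We write $[z]=\min\{\max(z,0),\rho\}$, and $P_N$ for the average over the observed dyads. The letters $c,C$ denote positive absolute constants. Families are assumed to have a countable subset that is sequentially dense under pointwise convergence, which makes the suprema below measurable.

**Node dimension.** The *rows* of a family $\mathcal F$ at $x$ are the functions in $\mathcal F_x=\{f(x,\cdot):f\in\mathcal F\}$. For a library put
$$r(x)=\dim\mathcal H_x,\qquad r=\sup_x r(x),\qquad \bar r=\mathbb E\,r(X_1).$$
We call $r$ the node dimension. It satisfies $\bar r\le r\le d$. It does not restrict the rank of any individual agent.

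For a general family, the *node pseudo-dimension* is the supremum over $x$ of the VC dimension of the sets $\{(x',\theta):f(x,x')>\theta\}$, $f\in\mathcal F$. If $g$ is nondecreasing, every subset of $\{g\circ f:f\in\mathcal H\}$ has node pseudo-dimension at most $r$ (Anthony and Bartlett 1999, Chapter 11).

**Two rules.** The *isolated-pair rule* predicts at $(x,x')$ in three steps.

1. Add two nodes with attributes $x,x'$ and no edges.
2. Fit $\mathcal H$ by least squares to all dyads of the enlarged graph.
3. Report $[z]$, where $z$ is the fitted value on the dyad joining the new nodes.

Fitted values are unique even when the weights are not. The rule needs only the agents' forecasts on the enlarged node set.

The *net rule* at scale $\gamma\in(0,1]$ applies to a family $\mathcal F$ with values in $[0,\rho]$. Let $\mu_n$ be the empirical law of the attributes.

1. Without using the edges, choose a maximal set $\mathcal N\subset\mathcal F$ whose members are more than $\rho\gamma$ apart in $L_1(\mu_n\otimes\mu_n)$.
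2. Let $f_1$ minimize $P_N(A-f)^2$ over $\mathcal N$.
3. Minimize the same score over the segments joining $f_1$ to the members of $\mathcal N$, and report the minimizer.

## 3 Theory

We treat the span first, then nonlinear families, then the boundary of learnability. Design (1) and Assumption 1 are in force unless stated otherwise.

### 3.1 The span: dimension at a node

**Theorem 1 (Linear synthesis).**

(i) For every library and every $\chi$ and $w^\star$, the isolated-pair rule satisfies
$${\rm Reg}(\hat w,\mathcal H)\le\rho^2\Big\{\frac{25\,\bar r}{n+1}+\min\Big(\frac dm,\ \frac{4\bar r}{\sqrt m}\Big)\Big\}.$$

(ii) For all $n,\rho$ and integers $1\le r\le d$, with $d=\infty$ allowed, some library of dimension at most $d$ and node dimension at most $r$ has
$$\mathcal R(\mathcal H)\ge\frac{\rho^2}{128}\min\Big\{1,\ \frac rn+\min\Big(\frac dm,\ \frac r{\sqrt m}\Big)\Big\}.$$
This holds even if $\chi$ is known and $w^\star\in\mathcal H$.

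(iii) Replace (1) by any jointly exchangeable law for the attributes and edges of $n+2$ nodes, and take $\rho=1$. The expected Brier score of the isolated-pair rule on the last two nodes exceeds that of any fixed $f\in\mathcal H$ by at most $25\bar r/(n+1)$.

Part (i) contains three rates. The node rate is $\rho^2r/n$, and the classical dyad rate is $\rho d/N$. For large libraries the latter is replaced by a term of order $\rho^{3/2}r/n$. By part (ii), when $d$ is unrestricted, regret $o(\rho^2)$ can be guaranteed exactly when $r=o(\sqrt m)$. Part (iii) permits dependent edges. It applies, for instance, to nodes sampled at random from an arbitrary fixed network.

The reason for the node rate is visible in the variance identity of Papamichalis and Ruane (2025). For a finite library of graphons, let $\delta$ be the residual of $w^\star$ after projection onto $\mathcal H$. Their node-level moment can be written as
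$$\kappa_1=\int\sup_{f\in\mathcal H,\ \|f\|\le1}\Big(\int\delta(u,v)f(u,v)\,dv\Big)^2du .$$
The inner integral is along the row at $u$, but we bound each of its entries using the row at the *other* endpoint. Let $\ell_v$ be the sum of squares of an orthonormal basis of the rows at $v$. Then $f(u,v)^2\le\ell_v(u)\int f(t,v)^2dt$ almost everywhere, and $\int\ell_v\le r(\chi(v))$. Cauchy–Schwarz gives
$$\kappa_1\le\bar r\,\|\delta\|_\infty^2 .$$
The proof uses a finite-sample form of this inequality. It never needs the Gram matrix to concentrate.

The Bayesian synthesis of that paper obeys a similar bound once it is clipped at $\rho$.

**Corollary 1 (Posterior mean).** Let a finite library have feature vector $\mathbf F$ and node dimension $1\le r\le n$. For $\kappa>0$, let $\hat\beta$ minimize $P_N(A-\beta^\top\mathbf F)^2+\kappa\|\beta\|^2$. Then
$$\mathbb E\big\|[\hat\beta^\top\mathbf F]-w^\star\big\|^2\le\inf_\beta\big\{\|\beta^\top\mathbf F-w^\star\|^2+\kappa\|\beta\|^2\big\}+C\rho^2\Big\{\frac rn\log\frac{en}r+\min\Big(\frac dm,\frac r{\sqrt m}\Big)\Big\}.$$

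### 3.2 Nonlinear synthesis: the exact logarithms

For a family with values in $[0,\rho]$, let $M(\gamma)$ be the largest number of members that are pairwise more than $\rho\gamma$ apart in $L_1(\mu\otimes\mu)$, over all probability measures $\mu$.

**Proposition 1 (Packing).** If the node pseudo-dimension is at most an integer $r\ge1$, then
$$\log M(\gamma)\le C\,\frac{r^2}{\gamma}\log\frac e\gamma,\qquad 0<\gamma\le1.$$
For every $r$ and $\gamma\le1/160$, some such family satisfies the reverse inequality with $c$ in place of $C$.

Thus at resolution $\gamma$ the family has at most about $r^2/\gamma$ effective parameters, even if its own dimension is infinite.

**Theorem 2 (Arbitrary synthesis families).** For an integer $1\le r\le\sqrt m$, put
$$\Phi=\frac rn\log\frac{en}r+\gamma_\star,\qquad \gamma_\star=\frac r{\sqrt m}\sqrt{\log\frac{e\sqrt m}r}.$$

(i) If $\mathcal F$ has values in $[0,\rho]$ and node pseudo-dimension at most $r$, the net rule at scale $\gamma_\star$ has ${\rm Reg}(\hat w,\mathcal F)\le C\rho^2\Phi$ for every $\chi$ and $w^\star$.

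(ii) Some such family has $\mathcal R(\mathcal F)\ge c\rho^2\Phi$.

The range restriction costs nothing, because clipping a family improves every member and does not raise its pseudo-dimension. Part (ii) shows that the logarithms absent from Theorem 1 are unavoidable in general, with different powers in the two terms.

### 3.3 Learnability: rows decide

A class of functions *$\gamma$-shatters* points $x_1,\dots,x_D$ if there are levels $s_a$ such that, for every $\sigma\in\{-1,1\}^D$, some member $f$ satisfies $\sigma_a\{f(x_a)-s_a\}\ge\gamma$ for all $a$. The supremum of such $D$ is its fat-shattering dimension ${\rm fat}_\gamma$.

**Theorem 3 (Dichotomy).** Let $\mathcal F$ be a fixed family of symmetric functions with values in $[0,1]$.

(i) If $\sup_x{\rm fat}_\gamma(\mathcal F_x)<\infty$ for every $\gamma>0$, then $\mathcal R(\rho\mathcal F)/\rho^2\to0$ along every sequence $(n,\rho)$ with $m\to\infty$.

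(ii) If the supremum is infinite for some $\gamma>0$, then $\mathcal R(\rho\mathcal F)\ge\rho^2\gamma^4/2$ for every $n$ and $\rho$.

For independent observations, learnability is characterized by the fat-shattering dimension of the whole class (Bartlett, Long and Williamson 1996; Alon et al. 1997). From one graph only the rows matter. This remains true when the expected degree tends to zero, provided that $m$ diverges.

## 4 Examples: communities, blocks and smooth kernels

**Unions of communities.** Let the agent $w_j\in[0,1)$ vanish unless both endpoints belong to a known community $C_j$, for $j=1,2,\dots$. Let $s(x)$ count the communities containing $x$. With an intercept, $r(x)\le s(x)+1$. Theorem 1 gives regret at most $29\rho^2\{1+\mathbb Es(X_1)\}/\sqrt m$. Only the mean number of memberships enters, so hubs are allowed.

The noisy-OR family
$$1-\exp\Big\{-\beta_0+\sum_j\beta_j\log(1-w_j)\Big\},\qquad\beta_j\ge0,$$
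is a monotone transform of a linear family with the same supports. If $s(x)+1\le r\le\sqrt m$ everywhere, Theorem 2 gives regret at most $C\rho^2r\log(en)/\sqrt m$. When the truth is the union of the agents, this bounds the entire risk.

**Blocks and embeddings.** Blockmodels on $k$ known groups, and symmetric bilinear forms in a known $k$-dimensional embedding, have $d\le k(k+1)/2$ and $r\le k$. The regret is at most $\rho^2(25k/n+k^2/m)$. In a dense graph it vanishes whenever $k=o(n)$, whereas bounds of order $d/n$ require $k=o(\sqrt n)$.

**Smooth kernels.** Let $\mathcal X=[0,1]^q$, and suppose that $\mathbb E(A_{12}\mid X_1,X_2)/\rho$ is $\alpha$-Hölder. Piecewise polynomials on a grid of side $1/k$ have $r\lesssim k^q$ and $d\lesssim k^{2q}$. Optimizing $k$ in Theorem 1 estimates this regression function with squared error of order at most
$$\rho^2\{n^{-2\alpha/(2\alpha+q)}+m^{-\alpha/(\alpha+q)}\}.$$
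The first exponent is that of Graham, Niu and Powell (2021). Here the attribute distribution is arbitrary and the graph may be sparse.

## 5 Discussion

For agents fixed in advance, a small node dimension is enough to learn a synthesis from one graph. A linear library of node dimension $r$ can be learned to a fixed relative accuracy from order $r$ nodes with $m$ of order $r^2$, however many agents it contains. In the worst case both requirements are necessary.

The results have four limitations. First, agents fitted to the same graph are not covered, and an upper bound on the link probabilities must be known. Second, the lower bounds of Theorems 1 and 2 concern the hardest family with given dimensions, and a particular family can be easier. Third, the net rule need not be computationally efficient, although the isolated-pair rule is a single least-squares fit per query. Fourth, the guarantees are for the expected Brier score. They do not address the logarithmic score or interval coverage.

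# Supplement

## S1 Proofs

For the first two lemmas, fix the attributes of $p\ge2$ nodes. Vectors are indexed by dyads and carry the Euclidean norm. Let $V$ be the restriction of $\mathcal H$ to these dyads, $H$ the orthogonal projection onto $V$, and
$$h_e=H_{ee}=\max\{f_e^2:f\in V,\ \|f\|\le1\}.$$
Let $Q_i$ be the coordinate projection onto the dyads containing node $i$. Put $r_i=\dim Q_iV\le r(X_i)$ and $R=p^{-1}\sum_ir_i$.

**Lemma 1 (Changing endpoints).** We have $\sum_eh_e\le\min(d,pR/2)$. For every vector $y$,
$$\sum_i\|HQ_iy\|^2\le2pR\,\|y\|_\infty^2 .$$

*Proof.* Let $\pi_j(i)$ be the diagonal entry at dyad $ij$ of the orthogonal projection onto $Q_jV$. Then $\sum_{i\ne j}\pi_j(i)=r_j$, and
$$|f_{ij}|\le\pi_j(i)^{1/2}\|Q_jf\|\qquad(f\in V).$$
Hence $h_{ij}\le\pi_j(i)$. Summing over ordered pairs gives $2\sum_eh_e\le pR$. Also $\sum_eh_e=\dim V\le d$.

Since $\sum_j\|Q_jf\|^2=2\|f\|^2$, Cauchy–Schwarz gives
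$$\langle f,Q_iy\rangle\le\|y\|_\infty\sum_{j\ne i}\pi_j(i)^{1/2}\|Q_jf\|\le\|y\|_\infty\Big\{2\sum_{j\ne i}\pi_j(i)\Big\}^{1/2}\|f\| .$$
The supremum of the left side over the unit ball of $V$ is $\|HQ_iy\|$. Square and sum over $i$. ∎

**Lemma 2 (Capped leverage).** With $m_p=\rho\binom p2$,
$$\sum_e\min(\rho,h_e)\le\min(d,\ 4R\sqrt{m_p}).$$

*Proof.* The bound $d$ follows from Lemma 1. Let $S$ contain each dyad independently with probability $\rho$, and let $V_S$ be the restriction of $V$ to $S$. We bound $\mathbb E\dim V_S$ from both sides.

The dimension of $V_S$ is the sum of its leverages. Suppose $h_e>0$ and $e\in S$. Testing with column $e$ of $H$ shows that the leverage of $e$ in $V_S$ is at least $h_e^2/\sum_{e'\in S}H_{ee'}^2$. Given $e\in S$, the denominator has mean at most $h_e^2+\rho h_e$. By Jensen's inequality,
$$\mathbb E\dim V_S\ge\sum_e\frac{\rho h_e}{h_e+\rho}\ge\frac12\sum_e\min(\rho,h_e).\tag{S1}$$

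For the upper bound, let $F_e$ be the functional on $V$ that evaluates at $e$. Choose a uniform set $I$ of $t=\lfloor\sqrt{m_p}\rfloor<p$ nodes, independently of $S$. Let $L$ be the span of the $F_e$ with $e$ meeting $I$. Then $\mathbb E\dim L\le tR$.

If $F_{ij}\notin L$, then $i,j\notin I$ and $F_{ij}\notin{\rm span}\{F_{ia}:a\in I\}$. Fix $i$ and a set $I'$ of $t+1$ other nodes. Among the functionals $F_{ij}$, $j\in I'$, those outside the span of the rest are linearly independent, so there are at most $r_i$ of them. Counting triples $(I,i,j)$ through $I'=I\cup\{j\}$ gives
$$\mathbb E\,\#\{e:F_e\notin L\}\le\frac{pR}2\,\frac{\binom{p-1}{t+1}}{\binom pt}=\frac{R(p-t)(p-t-1)}{2(t+1)}\le\frac R{t+1}\binom p2 .$$
Since $\dim V_S\le\dim L+\#\{e\in S:F_e\notin L\}$, we obtain
$$\mathbb E\dim V_S\le R\{t+m_p/(t+1)\}\le2R\sqrt{m_p}.$$
Combine this with (S1). ∎

**Lemma 3 (From observed dyads to new nodes).** Let $\mathcal G$ be a family of symmetric functions with values in $[0,1]$. Suppose that every $\mathcal G_x$ has an $\eta$-net of at most $M$ elements in $L_1$ of every empirical measure. Then, for any fixed graphons $w,f_0$ with values in $[0,1]$,
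$$\mathbb E\sup_{f\in\mathcal G}\Big\{\|f-w\|^2-P_N(f-w)^2-\tfrac1{36}P_N(f-f_0)^2\Big\}\le C\Big(\eta+\frac{\log M}n\Big).$$

*Proof.* Put $k=(f-w)^2-(f_0-w)^2$, $q=(f-f_0)^2$ and $\alpha=1/144$. Then $|k|\le2\sqrt q$. Let $P$ be the uniform law on $[0,1]$. The term $\|f_0-w\|^2-P_N(f_0-w)^2$ has mean zero, so we must bound
$$\mathbb E\sup_f\{(P\otimes P)k-P_N(k+4\alpha q)\}.$$

Split the nodes into sets $I,I'$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with empirical position laws $P_I,P_{I'}$. On symmetric functions, $P_N$ is the average of $P_I\otimes P_{I'}$ over all splits. By convexity it suffices to treat one split. For it,
$$\begin{aligned}(P\otimes P)k-(P_I\otimes P_{I'})(k+4\alpha q)={}&\int\big\{Pk(\cdot,v)-P_I(k+2\alpha q)(\cdot,v)\big\}\,dv\\&+\frac1{|I|}\sum_{i\in I}\big\{P(k+2\alpha q)(U_i,\cdot)-P_{I'}(k+4\alpha q)(U_i,\cdot)\big\}.\end{aligned}$$

Move the supremum inside the integral and the sum, and condition on the fixed endpoint. Each expression in braces then concerns one class of rows and $b\ge n/3$ independent positions, with empirical law $P_b$. It has the form $(P-P_b)z-\alpha(P+P_b)q$, with $z=k+\alpha q$ or $z=k+3\alpha q$. In both cases $z^2\le9q$. Symmetrization with an independent copy of the sample bounds its expected supremum by
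$$\frac2b\,\mathbb E\sup_f\sum_{l=1}^b\{\epsilon_lz(U_l)-\alpha q(U_l)\},$$
where the $\epsilon_l$ are independent signs.

Each summand is $3$-Lipschitz in the value of $f$, so passing to an $\eta$-net costs at most $6\eta$. For a fixed row and $\theta=2\alpha/9$, the moment generating function of the sum at $\theta$, given the positions, is at most $\exp\{(9\theta^2/2-\theta\alpha)\sum_lq(U_l)\}=1$. The expected maximum over the net is therefore at most $\theta^{-1}\log M$. ∎

The next lemma is a version of the agnostic one-inclusion bound of Long (1999). We include a proof.

**Lemma 4 (Prediction with a few wrong labels).** Let $\mathcal C$ be a finite binary class of VC dimension at most $r\ge1$. There is a randomized rule with the following property. For any exchangeable sequence of $t+1$ labeled points, it predicts the last label from all the points and the first $t$ labels with error probability at most $60(r+\mathbb Ek)/(t+1)$. Here $k$ is the Hamming distance from the label vector to the patterns of $\mathcal C$ on the points.

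*Proof.* We use the theorem of Haussler, Littlestone and Warmuth (1994): the subgraph of a binary cube induced by a set of VC dimension $D$ has an orientation with all out-degrees at most $D$.

Order the points by independent uniform tags. For $j\ge0$, let $V_j$ be the label vectors within distance $k_j=2^jr$ of a pattern of $\mathcal C$. If $V_j$ shatters $D\ge k_j$ coordinates, Sauer's lemma gives
$$2^D\le(eD/r)^r(eD/k_j)^{k_j}\le(eD/k_j)^{2k_j}.$$
Hence $V_j$ has VC dimension at most $10k_j$.

Orient each edge of the cube as in the first $V_j$ containing both of its ends. A vector that first appears in $V_j$ has all its neighbors in $V_{j+1}$. Its out-degree is thus at most $10(k_j+k_{j+1})\le60(r+k)$.

The known labels determine an edge of the cube, and the rule predicts its head. A mistake occurs exactly when this edge points away from the true vector. The orientation does not depend on which point is held out, so exchangeability gives the bound. ∎

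### Proof of Theorem 1

(i) Generate a graph on $p=n+2$ nodes from (1), and let $w$ be its vector of link probabilities. Let $T_{ee'}=H_{ee'}$ when $e$ and $e'$ share at least one node, and $T_{ee'}=0$ otherwise. Then
$$T=\sum_iQ_iHQ_i-{\rm diag}(h_e).$$
The rule trained on the $n$ nodes outside $e$ predicts $[z_e]$, where $z=(H-T)A$. By exchangeability,
$$\mathbb E\|\hat w-w^\star\|^2=\binom p2^{-1}\mathbb E\sum_e([z_e]-w_e)^2.\tag{S2}$$

Condition on the positions and write $w-z=\delta+b-\zeta$, where
$$\delta=(I-H)w,\qquad b=Tw,\qquad\zeta=(H-T)(A-w).$$
Each $\zeta_e$ has mean zero and variance at most $\rho\sum_{e'}H_{ee'}^2=\rho h_e$.

The residual $\delta$ need not be bounded, so we pass through the Huber function. Let $\varphi(x)=x^2$ for $|x|\le\rho$ and $\varphi(x)=2\rho|x|-\rho^2$ otherwise. It satisfies
$$\min(x^2,\rho^2)\le\varphi(x)\le x^2,\qquad|\varphi'|\le2\rho,\qquad\varphi(x+t)\le\varphi(x)+\varphi'(x)t+t^2 .$$
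If $h_e\le\rho$, put $\psi_e=\varphi'(\delta_e)/2$ and use $([z_e]-w_e)^2\le\varphi(\delta_e+b_e-\zeta_e)$. If $h_e>\rho$, put $\psi_e=0$ and use $([z_e]-w_e)^2\le\rho^2$. Then $\|\psi\|_\infty\le\rho$, and
$$\mathbb E\Big\{\sum_e([z_e]-w_e)^2\,\Big|\,U\Big\}\le\|\delta\|^2+2\langle\psi,Tw\rangle+\|Tw\|^2+\rho\sum_e\min(\rho,h_e).\tag{S3}$$

By Cauchy–Schwarz and Lemma 1,
$$\langle\psi,Tw\rangle=\sum_i\langle HQ_i\psi,HQ_iw\rangle-\sum_eh_e\psi_ew_e\le\tfrac52\,pR\rho^2 .$$
Each dyad contains two nodes, so
$$\Big\|\sum_iQ_iHQ_iw\Big\|^2\le2\sum_i\|HQ_iw\|^2\le4pR\rho^2 .$$
Also $\sum_eh_e^2w_e^2\le pR\rho^2/2$. Thus $\|Tw\|^2\le(2+2^{-1/2})^2pR\rho^2$, and the two middle terms of (S3) total at most $12.5\,pR\rho^2$.

Lemma 2 bounds the last term. For every $f\in\mathcal H$ we have $\mathbb E\|\delta\|^2\le\binom p2\|f-w^\star\|^2$. Insert these bounds in (S2), and use $\mathbb ER\le\bar r$ and $m_p\ge m$.

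(ii) A *cell* is an unordered pair of distinct attribute values. We give two libraries, each consisting of indicators of cells. In both, the truth equals $\rho\theta_a$ on cell $a$ of the library and zero elsewhere, with independent fair bits $\theta_a$. Whenever the data carry no information on $\theta_a$, the conditional mean squared error on that cell is at least $\rho^2/4$.

*Node term.* Take a hub value of mass $1/2$ and $r'=\min(r,n)$ leaf values of mass $1/(2n)$ each. Put the remaining mass on one further value. The library consists of the hub–leaf cells, so its dimension and node dimension are $r'$. Each cell has mass $1/(2n)$. Its leaf is absent from the sample with probability at least $1/2$. The Bayes risk is at least $\rho^2r'/(16n)$.

*Dyad term.* Let $s=\lceil\sqrt m\rceil\le2\sqrt m$. Take two sets of $s$ values, each value having mass $1/(2s)$. Choose a bipartite graph between them with maximum degree at most $r$ and $D=\min\{d,s\min(r,s)\}$ edges. Its edges are the cells of the library, each of mass $1/(2s^2)$.

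On cell $a$ write $A_e=B_e\theta_a$, with independent $B_e\sim{\rm Bernoulli}(\rho)$, and reveal the $B_e$. The expected number of dyads in the cell with $B_e=1$ is $m/(2s^2)\le1/2$. With probability at least $1/2$ there is none. The Bayes risk is at least
$$\frac{\rho^2D}{16s^2}\ge\frac{\rho^2}{64}\min\Big(\frac dm,\frac r{\sqrt m},1\Big).$$
The larger of the two bounds gives the claim.

(iii) Repeat the proof of (i) with $w$ replaced by $A$, $\rho=1$ and $\zeta=0$. Inequality (S3) is then deterministic and has no last term. The passage to the last two nodes uses only exchangeability. ∎

### Proof of Corollary 1

We use Haussler's (1995) bound. A class with values in $[0,1]$ and pseudo-dimension at most $r$ has, in $L_1$ of any probability measure, $\eta$-packing number at most
$$e(r+1)(2e/\eta)^r,\qquad0<\eta\le1.\tag{S4}$$

Write $\hat f=\hat\beta^\top\mathbf F$ and $f=\beta^\top\mathbf F$. Let $\bar f=\mathbb E(\hat f\mid U)$, which is the ridge fit to the true probabilities. Its normal equations give
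$$P_N(\bar f-w^\star)^2+P_N(\bar f-f)^2\le P_N(f-w^\star)^2+\kappa\|\beta\|^2 .$$
The ridge hat matrix $H_\kappa$ satisfies $H_\kappa^2\preceq H$, so ${\rm Var}(\hat f_e\mid U)\le\rho h_e$. Considering $h_e\le\rho$ and $h_e>\rho$ separately,
$$\mathbb E\big\{([\hat f_e]-w^\star_e)^2+([\hat f_e]-[f_e])^2\mid U\big\}\le(\bar f_e-w_e^\star)^2+(\bar f_e-f_e)^2+2\rho\min(\rho,h_e).$$
Average over dyads and apply Lemma 2 with $p=n$. Then apply Lemma 3 to the clipped span divided by $\rho$, with $w=w^\star/\rho$, $f_0=[f]/\rho$ and $\eta=r/n$. The net size is bounded by (S4). ∎

### Proof of Proposition 1

Divide the family by $\rho$. Let $\mathcal P$ be a finite subfamily whose members are more than $\gamma$ apart in $L_1(\mu\otimes\mu)$. For $y=(x',\theta)$ define $B_f(x,y)=\mathbf 1\{f(x,x')>\theta\}$, and let $\nu=\mu\otimes{\rm Unif}[0,1]$. The distance between $f$ and $g$ equals the probability that $B_f\ne B_g$ under $\mu\otimes\nu$. With either argument fixed, the functions $B_f$ form a class of VC dimension at most $r$.

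Draw $x_1,\dots,x_{t+1}\sim\mu$ and $y_1,\dots,y_{t+1}\sim\nu$ independently, each with its own uniform tag. Fix $f\in\mathcal P$. We predict $B_f(x_{t+1},y_{t+1})$ from the points and the $t\times t$ matrix $(B_f(x_i,y_j))_{i,j\le t}$.

First apply Lemma 4 in each column $j\le t+1$ to get a prediction $\hat B_j$ of $B_f(x_{t+1},y_j)$. The labels are exact, so each prediction errs with probability at most $60r/(t+1)$. For $j\le t$, the prediction uses only the given matrix.

Given the tagged $x_i$, the pairs $(y_j,\hat B_j)$ are independent and identically distributed. Their labels differ from a pattern of the class at $x_{t+1}$ in at most $60r$ places on average. Apply Lemma 4 again, to predict $\hat B_{t+1}$ from $\hat B_1,\dots,\hat B_t$. The result differs from $B_f(x_{t+1},y_{t+1})$ with probability at most $C_1r/t$, for an absolute constant $C_1\ge1$.

Take $t=\lceil4C_1r/\gamma\rceil$. Fix the first $t$ tagged rows and columns so that the error probability, averaged over $f\in\mathcal P$, is at most $\gamma/4$. At least half the members of $\mathcal P$ then have error at most $\gamma/2$. By the triangle inequality, these members have distinct matrices. Sauer's lemma, applied to each row of the matrix, gives $|\mathcal P|\le2(et/r)^{rt}$. This is the upper bound.

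For sharpness, let $K\ge32$ and take two sets of $rK$ equally likely attribute values. Divide the cells between them into $r^2$ blocks of size $K\times K$. The *permutation family* consists of the functions equal to $\rho/2$ on these cells, except for zeros on one permutation matrix in each block, and equal to zero elsewhere. Each attribute value meets exactly $r$ of the exceptional cells, so the node pseudo-dimension is at most $r$.

There are $r^2K$ block rows in all. A uniform permutation agrees with a given one on $l$ specified rows with probability $(K-l)!/K!\le(e/K)^l$. Hence a uniform member agrees with a given member on more than half the block rows with probability at most $2^{r^2K}(e/K)^{r^2K/2}$. Greedy selection yields $\{K/(4e)\}^{r^2K/2}$ members at mutual distance at least $\rho/(4K)$. Take $K=\lfloor1/(5\gamma)\rfloor$. ∎

### Proof of Theorem 2

(i) Let $M_0(\eta)$ be the largest $\rho\eta$-packing number of a class $\mathcal F_x$ in $L_1(\mu)$, over all $x$ and $\mu$. We first show that, for all $\eta,\gamma\in(0,1]$, the net rule satisfies
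$$\frac{{\rm Reg}(\hat w,\mathcal F)}{\rho^2}\le C\Big\{\eta+\frac{\log(2M_0(\eta)/\eta)}n+\gamma+\frac{\log(2M(\gamma)/\gamma)}m\Big\}.\tag{S5}$$

Divide all functions by $\rho$, and write $w=w^\star/\rho$, $Y=A/\rho$ and $\hat f=\hat w/\rho$. Fix a comparator $f_0$. By maximality of the net, some $g\in\mathcal N$ has $P_N|g-f_0|\le2\gamma$. This $g$ can be chosen using only the attributes.

Put $L(f)=P_N(Y-f)^2$ and $\Delta=L(g)-L(\hat f)$. Since $\hat f$ is the projection of $Y$ on a segment containing $f_1$,
$$P_N(f_1-\hat f)^2\le L(f_1)-L(\hat f)\le\Delta .$$
Comparison with the midpoint of $f_1$ and $g$ gives $L(\hat f)\le L(g)-P_N(f_1-g)^2/4$. By the triangle inequality, $\hat h=\hat f-g$ satisfies $P_N\hat h^2\le9\Delta$. Expanding $\Delta$ yields
$$P_N(\hat f-w)^2+\tfrac1{18}P_N\hat h^2\le P_N(g-w)^2+Z(\hat h),\qquad Z(h)=2P_N\{(Y-w)h\}-\tfrac1{18}P_Nh^2.\tag{S6}$$

Condition on the positions. A Bernoulli variable $B$ with mean at most $\rho$ satisfies $\mathbb Ee^{x(B-\mathbb EB)}\le e^{\rho x^2}$ for $|x|\le1$. For fixed $h$ with $|h|\le1$, taking $x=h_e/36$ gives $\mathbb E\exp\{mZ(h)/72\}\le1$.

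The possible values of $\hat h$ lie on at most $M(\gamma)^2$ segments that do not depend on the edges. Round the segment parameter to a grid of mesh $\gamma$. This changes $Z$ by at most $\gamma(2P_N|Y-w|+1/9)$, whose mean is at most $5\gamma$. Therefore
$$\mathbb EZ(\hat h)\le5\gamma+\frac{72}m\log\frac{2M(\gamma)^2}\gamma .$$

We also have $P_N(g-w)^2\le P_N(f_0-w)^2+4\gamma$ and $P_N(\hat f-f_0)^2\le2P_N\hat h^2+4\gamma$. So (S6) gives
$$\mathbb E\big\{P_N(\hat f-w)^2+\tfrac1{36}P_N(\hat f-f_0)^2\big\}\le\|f_0-w\|^2+5\gamma+\mathbb EZ(\hat h).$$
Apply Lemma 3 to the convex combinations of two members of the family. Their rows have $2\eta$-nets of size at most $2M_0(\eta)^2/\eta$. Taking the infimum over $f_0$ proves (S5).

Now take $\eta=r/n$ and use (S4). With $x=\sqrt m/r\ge1$, we have $\gamma_\star=\sqrt{\log(ex)}/x\in[1/x,1]$. By Proposition 1, the last term of (S5) is at most $C\log(ex)/(\gamma_\star x^2)=C\gamma_\star$.

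(ii) It suffices to obtain each term of $\Phi$ separately. We use Fano's inequality in the following form. Suppose every fixed guess is successful with prior probability at most $p_0$. Then a guess based on the data is successful with probability at most $(\mathcal I+\log2)/\log(1/p_0)$, where $\mathcal I$ is the mutual information. Moreover, $\mathcal I$ is at most the largest Kullback–Leibler divergence from a candidate law to any fixed reference law.

Both constructions contain groups of $K$ cells. In each group the target is zero on one *dead* cell and $\rho/2$ on the others. Guess that the dead cell is the one with the smallest prediction. If the guess is wrong, some cell of the group has error at least $\rho/4$.

*Node term.* Take a hub of mass $1/2$ and $r$ groups of $K$ leaves, each leaf of mass $1/(2rK)$. The family has one dead hub–leaf cell per group and vanishes off the hub–leaf cells. Its node pseudo-dimension is at most $r$. Choose the dead cells independently and uniformly.

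Give each node a hidden fair bit. Let $w^\star$ equal $\rho$ between hub nodes and those nodes of live leaves whose bit is one, and zero otherwise. The conditional mean of $w^\star$ given the attributes is a member $f$ of the family. Hence the regret equals $\mathbb E\|\hat w-f\|^2$.

Consider one group and condition on the others. The graph is generated by a fixed kernel from the attributes and the bits, after the bits on dead leaves are set to zero. Using as reference the law with no dead leaf in this group,
$$\mathcal I\le\frac{n\log2}{2rK}.$$
Let $K$ be the least integer with $K\ge32$ and $K\log K\ge2n/r$. Then $\mathcal I\le(\log K)/4$, so the guess is wrong with probability at least $1/2$. Each cell has mass $1/(2rK)$. Summing over groups, the regret is at least
$$\frac{\rho^2}{64K}\ge c\rho^2\,\frac rn\log\frac{en}r .$$

*Dyad term.* Let $w^\star$ be a uniform member of the permutation family. Its cells have mass $1/(2r^2K^2)$. Consider one block, condition on the others, and use as reference the law with no dead cell in this block. Since $-\log(1-\rho/2)\le\rho$,
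$$\mathcal I\le\frac{Km}{2r^2K^2}.$$
Let $K$ be the least integer with $K\ge32$ and $K^2\log K\ge8m/r^2$. Then $\mathcal I\le(K\log K)/16$.

Call a guess successful if it finds the dead cell in at least half the rows of the block. A union bound gives $p_0\le1/\lceil K/2\rceil!$, so $\log(1/p_0)\ge(K\log K)/4$. The success probability is at most $1/2$, and the expected number of wrong rows is at least $K/4$. Summing over the $r^2$ blocks, the regret is at least $\rho^2/(128K)\ge c\rho^2\gamma_\star$. ∎

### Proof of Theorem 3

(i) Mendelson and Vershynin (2003) show that a class bounded by one has $\eta$-packing number at most $(2/\eta)^{C\,{\rm fat}_{c\eta}}$ in $L_2$ of any probability measure. Hence $M_0(\eta)<\infty$ for every $\eta>0$.

We next show that $M(\gamma)<\infty$. Draw $X_1,\dots,X_t$ from $\mu$, with empirical law $\mu_t$. Move the supremum inside the integral over the first argument, symmetrize, and pass to nets of the rows. This gives
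$$\mathbb E\sup_{f,g\in\mathcal F}\big\{(\mu\otimes\mu)|f-g|-(\mu\otimes\mu_t)|f-g|\big\}\le4\eta+4\sqrt{\log M_0(\eta)/t}.$$
With $\eta=\gamma/16$, the right side is at most $\gamma/2$ for some $t$ that does not depend on $\mu$. Fix a sample on which the supremum is at most $\gamma/2$.

Two functions more than $\gamma$ apart now have rows more than $\gamma/2$ apart at some $X_l$. Recording the nearest element of a $\gamma/4$-net for each of these $t$ rows distinguishes them. Thus $M(\gamma)\le M_0(\gamma/4)^t$.

For the family $\rho\mathcal F$, the numbers $M_0$ and $M$ do not depend on $\rho$. In (S5) let $m\to\infty$, which forces $n\to\infty$, and then let $\eta,\gamma\to0$.

(ii) Necessarily $\gamma\le1/2$. For any $D$, choose $x_0$ and points $x_1,\dots,x_D\ne x_0$ that are $\gamma$-shattered by $\mathcal F_{x_0}$, with witnesses $f_\sigma$. Give mass $1-\varepsilon$ to $x_0$ and mass $\varepsilon/D$ to each $x_a$. Draw $\sigma$ uniformly.

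On pairs containing $x_0$, let $w^\star/\rho$ be $f_\sigma$ rounded down to a multiple of $\eta<\gamma$. Elsewhere let it be zero. Then
$$\|\rho f_\sigma-w^\star\|^2\le\rho^2(\eta^2+\varepsilon^2).$$

Given the attributes, the graph depends on $\sigma$ through at most $n+1$ rounded numbers. The signs are independent, so their mutual informations $\mathcal I_a$ with the data satisfy
$$\sum_a\mathcal I_a\le(n+1)\log(1+1/\eta).$$
Let $p_a$ be the posterior probability that $\sigma_a=1$. Pinsker's inequality gives $\mathbb E\{4p_a(1-p_a)\}\ge1-2\mathcal I_a$.

The values of $w^\star(x_0,x_a)/\rho$ under the two signs are separated by at least $2\gamma-\eta$. Its posterior variance is therefore at least $p_a(1-p_a)(2\gamma-\eta)^2$. Consequently,
$$\frac{\mathcal R(\rho\mathcal F)}{\rho^2}\ge2\varepsilon(1-\varepsilon)\Big(\gamma-\frac\eta2\Big)^2\Big\{1-\frac{2(n+1)\log(1+1/\eta)}D\Big\}-\eta^2-\varepsilon^2 .$$
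Let $D\to\infty$, then $\eta\to0$, and take $\varepsilon=\gamma^2/2\le1/8$. The right side tends to $\gamma^4(3/4-\varepsilon)\ge\gamma^4/2$. ∎
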